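# THE MULTIPLE ROOTS OF KERNEL REGRESSION QUANTILES WITH ERRORS-IN-VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deconvoluting kernels change sign, so the resulting estimator of a conditional distribution function is not monotone. We ask how often it crosses a given level, and which crossing should serve as the quantile. We consider independent data, a scalar covariate with known ordinary smooth or normal error law, and a fixed point and level at which the densities are continuous and positive. The normalised number of crossings is asymptotically exponential, and their normalised range is asymptotically chi-square. The usual choice, the first crossing, has a second order median bias that the check function minimiser does not have. We also find the exact order of smoothing in the response that restores uniqueness.

*Key words and phrases.* Deconvolution, conditional quantiles, level crossings, local time, Edgeworth expansion.

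## 1. INTRODUCTION

Consider independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair of real random variables, and write $F(y|x)$ for the conditional distribution function of $Y$ given $X=x$. For $0<p<1$, the regression quantile solves

$$F(q(x)|x)=p. \tag{1.1}$$

The data are the pairs $(X_i^e,Y_i)$, with

$$X_i^e=X_i+\eta_i \tag{1.2}$$

and independent errors $\eta_i$ of known law.

Ioannides & Matzner-Lober (2003) estimate $F(\cdot|x)$ with deconvoluting kernels and take the smallest $y$ at which the estimate reaches $p$. They recall that a quantile can be obtained either in this indirect way or directly, by minimising the check function. With positive weights the two routes agree. Deconvoluting weights have both signs, and the empirical version of (1.1) may have several roots. How many does it have, and does the choice among them matter?

We answer for fixed $x$ and $p$, under the continuity, positivity and kernel assumptions of Section 3.1. Take an ordinary smooth error of order $\beta$ and a bandwidth $h\to0$ with $nh^{1+2\beta}\to\infty$. Let $\tau_n\asymp(nh^{1+2\beta})^{-1}$ be the scale defined in (3.1). Without smoothing in $y$, the following holds asymptotically.

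- The number of roots is an explicit multiple of $h^{-\beta}$ times a standard exponential variable.
- The roots span an interval of length $\tau_n\chi_1^2$, and the check function minimiser divides it according to the Beta$(1/4,1/4)$ law.
- Relative to the quantile of the kernel-smoothed population law, the first root has median bias $-\tau_n/2$. The minimiser has median bias $o(\tau_n)$.

With a second bandwidth $h_y\to0$, the root is unique with probability tending to one if and only if $h_y/\tau_n\to\infty$. The same theorems cover normal errors, with different scales.

Section 2 defines the estimators and discusses earlier work. Section 3 contains the results, and the technical proofs are in the Appendix.

## 2. NOTATIONS

### 2.1. Direct and indirect quantile estimates

Let $F_n$ be an estimate of $F(\cdot|x)$ with limits $0$ and $1$, not necessarily monotone. Four quantile estimates can be built from it:

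$$q_n=\inf\{y:F_n(y)\ge p\},\qquad \bar q_n=\sup\{y:F_n(y)<p\},$$

$$q_n^D=\operatorname*{argmin}_y\int_0^y(F_n(z)-p)\,dz,\qquad q_n^R=q_n+\mathrm{Leb}\{y>q_n:F_n(y)<p\}.$$

We take the smallest minimiser in case of ties. When $F_n$ is a weighted empirical distribution function, the *direct* estimate $q_n^D$ minimises the weighted check function of Koenker & Bassett (1978). It also inverts the isotonic projection of $F_n$. The estimate $q_n^R$ inverts the increasing *rearrangement* of $F_n$, and $q_n$ inverts its running maximum.

For marginal quantiles in deconvolution, Hall & Lahiri (2008) use the running maximum, and Dattner et al. (2016) use a minimiser of $|F_n-p|$. Both papers obtain optimal rates. Under regularity conditions, rearrangement does not change the first order asymptotics (Dette & Volgushev, 2008; Chernozhukov et al., 2010), and neither does isotonic projection (Westling et al., 2020). Such equivalence results do not distinguish the four estimates. To our knowledge, neither the number of roots nor the law of their differences has been obtained for deconvoluting weights.

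Our proofs build on the link between crossings and local time. See Wschebor (1985) and Azaïs (1990) for smoothed processes, and Mijatović & Vysotsky (2018) for random walks. We need a version for inhomogeneous triangular arrays that covers the whole transition between these two situations. We prove it by the Fourier method of Berman (1969). The Gamma and Beta laws of index $1/4$ are known for integrated Brownian motion (Bertoin, 1998; Majumdar et al., 2010), and we include a short derivation.

### 2.2. Deconvoluting kernels

Let $\Phi_\eta$ be the characteristic function of $\eta$, and $\Phi_K$ the Fourier transform of a kernel $K$. Following Stefanski & Carroll (1990), put

$$W_\eta(u)=\frac1{2\pi}\int e^{-itu}\frac{\Phi_K(t)}{\Phi_\eta(t/h)}\,dt,\qquad w_i=\frac1hW_\eta\Big(\frac{x-X_i^e}{h}\Big).$$

The two estimators of Ioannides & Matzner-Lober (2003), the first of which goes back to Fan et al. (1991), are

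$$F_{2,n}(y|x)=\frac{\sum_i w_i\mathbf 1_{\{Y_i\le y\}}}{\sum_i w_i},\qquad F_{1,n}(y|x)=\int F_{2,n}(y-h_yu|x)K_y(u)\,du. \tag{2.1}$$

We write $F_n$ for $F_{1,n}(\cdot|x)$ if $h_y>0$, and for $F_{2,n}(\cdot|x)$ if $h_y=0$. A *root* is a solution of $F_n(y)=p$ in the first case, and a point where $F_n-p$ changes sign in the second. The number of roots is $M_n$. Finally,

$$S_n(y)=\frac1n\sum_i w_i(\mathbf 1_{\{Y_i\le y\}}-p).$$

The event $\sum w_i\le0$ will be negligible, and the estimates may be defined arbitrarily on it.

## 3. ORDINARY SMOOTH AND NORMAL CASES

### 3.1. Assumptions

Write $q=q(x)$ and $a=f_{X,Y}(x,q)$. Throughout, we assume (A), (K), (H) and one of (OS) and (N).

**Assumption (A)**

(i) The error $\eta$ is independent of $(X,Y)$.

(ii) The densities $f_{X,Y}$, $f_X$ and $f_Y$ are bounded and continuous.

(iii) $a>0$ and $f_{X^e,Y}(x,q)>0$.

**Assumption (K)**

(i) $\Phi_K$ is real, even and $C^1$, with $\Phi_K(0)=1$.

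(ii) $K_y$ is an even $C^1$ probability density on $\mathbb R$, vanishing outside $[-1,1]$.

**Assumption (OS)**

(i) $\Phi_\eta$ is $C^1$ and has no zeros. For some $\beta>0$ and complex $d\ne0$, $t^\beta\Phi_\eta(t)\to d$ and $\Phi_\eta'(t)=O(t^{-\beta-1})$ as $t\to+\infty$.

(ii) $|\Phi_K(t)|+|\Phi_K'(t)|=O(|t|^{-\beta-3})$ as $|t|\to\infty$.

**Assumption (N)**

(i) $\eta$ is centred normal with variance $\sigma^2>0$.

(ii) $\Phi_K$ vanishes outside $[-1,1]$, and $\Phi_K(1-u)\sim Au^\alpha$ as $u\downarrow0$, with $A>0$ and $\alpha>1$.

The results involve an amplification factor $\gamma_n$, an effective sample size $m_n$, a measure $\nu$ on $\mathbb R\setminus\{0\}$ and a constant $\kappa>0$. Under (OS), let $W_0(u)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{-itu}d^{-1}t^\beta\Phi_K(t)\,dt$, and set

$$\gamma_n=h^{-\beta},\quad m_n=nh,\quad \int g\,d\nu=f_{X^e,Y}(x,q)\int g(W_0(u))\,du,\quad \kappa^2=\frac{\mathbb E[(\mathbf 1_{\{Y\le q\}}-p)^2|X^e=x]}{f_{Y|X^e}(q|x)}.$$

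Under (N), set

$$\gamma_n=\frac{A\Gamma(\alpha+1)}{\pi\sigma^{2\alpha+2}}h^{1+2\alpha}e^{\sigma^2/(2h^2)},\quad m_n=n,\quad \int g\,d\nu=\frac{f_Y(q)}{2\pi}\int_0^{2\pi}g(\cos u)\,du,\quad \kappa^2=\frac{\mathbb E(\mathbf 1_{\{Y\le q\}}-p)^2}{f_Y(q)}.$$

Here $g(0)=0$. In both cases put $v_k=\int|\omega|^k\nu(d\omega)$ and

$$\tau_n=\frac{v_2\gamma_n^2}{a^2m_n}. \tag{3.1}$$

**Assumption (H)** $h\to0$, $\tau_n\to0$, and $0\le h_y\to0$.

Define $\omega_n$ by $w_i/n=(\gamma_n/m_n)\,\omega_n(X_i^e)$, and let

$$\nu_{n,y}(B)=\frac n{m_n}\int\mathbf 1_{\{\omega_n(z)\in B\}}f_{X^e,Y}(z,y)\,dz .$$

The next lemma collects all that we use about the weights.

**Lemma 3.1.** *The functions $\omega_n$ are uniformly bounded, and $\mathbb E|\omega_n(X^e)|=O(m_n/n)$. As $n\to\infty$ and $y\to q$:*

*(i) $\frac{d}{dy}\mathbb ES_n(y)=\gamma_n\int\omega\,\nu_{n,y}(d\omega)\to a$.*

*(ii) $\int g\,d\nu_{n,y}\to\int g\,d\nu$ for every locally Lipschitz $g$ with $g(0)=0$.*

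*(iii) $\operatorname{Var}S_n(y)\sim a^2\kappa^2\tau_n$.*

*Moreover:*

*(iv) There are $c,\delta_0>0$ and a nondegenerate bounded interval $I_0$ such that $\nu_{n,y}\ge c\,\mathrm{Leb}|_{I_0}$ for $|y-q|\le\delta_0$ and large $n$.*

*(v) $\sup_y|\mathbb ES_n(y)-f_X(x)(F(y|x)-p)|\to0$, and $\mathbb E\sup_y|S_n(y)-\mathbb ES_n(y)|^2=O(\tau_n)$.*

### 3.2. Results

For $r>0$, let $(u_j,\omega_j)$ be a Poisson process with intensity $r\,du\,\nu(d\omega)$, and put

$$H(r)=\frac1r\,\mathbb E\Big|\sum_j\omega_jK_y(u_j)\Big|,\qquad H(0)=v_1,\qquad \Lambda_n=\frac{\gamma_n}{a}H(m_nh_y).$$

**Theorem 3.2 (Number of roots).** *If $h_y/\tau_n\to0$, then $\Lambda_n\to\infty$ and*

$$\mathbb P(M_n>u\Lambda_n)\to e^{-u},\qquad u>0.$$

*If in addition $m_nh_y\to0$, then $\Lambda_n\sim\gamma_nv_1/a$. If instead $m_nh_y\to\infty$, then $\Lambda_n\sim\|K_y\|_2\{2\tau_n/(\pi h_y)\}^{1/2}$.*

**Comments.** For $F_{2,n}$ under (OS),

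$$\Lambda_n=h^{-\beta}\|W_0\|_1\,\frac{f_{X^e,Y}(x,q)}{f_{X,Y}(x,q)}.$$

The sample size enters only through the bandwidth. For Laplace errors and $h\asymp n^{-1/9}$, the usual choice under two derivatives, the number of roots is of order $n^{2/9}$. For normal errors and $h=c\sigma/\sqrt{\log n}$ with $c>1$, it is $n^{1/(2c^2)+o_P(1)}$.

**Theorem 3.3 (Position of the roots).** *Let $G\sim\chi^2_1$. Let $\mathbb B$ be an independent standard Brownian bridge, with occupation density $\ell$ at zero. If $h_y/\tau_n\to0$, then*

$$\Big(\frac{M_n}{\Lambda_n},\ \frac{\bar q_n-q_n}{\tau_n},\ \frac{q_n^R-q_n}{\bar q_n-q_n},\ \frac{q_n^D-q_n}{\bar q_n-q_n}\Big)\Rightarrow\Big(\sqrt G\,\ell,\ G,\ \int_0^1\mathbf 1_{\{\mathbb B<0\}},\ \operatorname*{argmin}_{0\le t\le1}\int_0^t\mathbb B\Big).$$

*The third limit is uniform on $[0,1]$, and the fourth is Beta$(1/4,1/4)$. In particular, $(q_n^D-q_n)/\tau_n$ and $(\bar q_n-q_n^D)/\tau_n$ converge to independent $\chi^2_{1/2}$ variables.*

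*If $(q_n-c_n)/\sqrt{\tau_n}$ converges in law for some constants $c_n$, the convergence is joint, and its limit is independent of $(G,\mathbb B)$.*

**Comments.** The direct and indirect estimates thus differ with probability tending to one. Their distance, of order $\tau_n$, exceeds the spacing $1/m_n$ between the relevant observations by a factor of order $\gamma_n^2$.

**Theorem 3.4 (Uniqueness).** *$\mathbb P(M_n=1)\to1$ if and only if $h_y/\tau_n\to\infty$.*

Our last theorem compares the four estimates. By Lemma 3.1, $\mathbb ES_n$ has, for large $n$, a unique zero $q_n^\circ$ near $q$, and $q_n^\circ\to q$. The difference $q_n^\circ-q$ is the usual smoothing bias. Let $\mathcal N$ be the standard normal distribution function.

**Theorem 3.5 (Edgeworth expansion and median bias).** *Let $h_y=0$. Let $\hat q$ be $q_n$, $q_n^D$, $q_n^R$ or $\bar q_n$, and let $e$ be $\frac12$, $0$, $0$ or $-\frac12$ respectively. If $y_n\to q$ and $t_n=\mathbb ES_n(y_n)/\{\operatorname{Var}S_n(y_n)\}^{1/2}$ is bounded, then*

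$$\mathbb P(\hat q\le y_n)=\mathcal N(t_n)+\frac{e\sqrt{\tau_n}}{\kappa}\,\mathcal N'(t_n)+o(\sqrt{\tau_n}).$$

*Every median of $\hat q$ equals $q_n^\circ-e\tau_n+o(\tau_n)$.*

**Comments.** The skewness term of an ordinary Edgeworth expansion is $O(m_n^{-1/2})$. The term caused by choosing the first root is larger by a factor of order $\gamma_n$, and the direct and rearranged estimates remove it. This is a second order effect: all four estimates have the same normal limit.

The asymptotic variance $\kappa^2\tau_n$ involves the law of the observed pair $(X^e,Y)$. Its constant differs from the one printed in Theorem 3.5 of Ioannides & Matzner-Lober (2003), which we do not use.

The range of the roots can also replace a standard error.

**Corollary 3.6.** *If $h_y=0$ and $q_n^\circ-q=o(\sqrt{\tau_n})$, then $(q_n-q)/(\kappa\sqrt{\bar q_n-q_n})$ converges to the standard Cauchy law.*

**Proof.** Take $y_n=q+u\kappa\sqrt{\tau_n}$ in Theorem 3.5. By Lemma 3.1, $t_n\to u$, so $(q_n-q)/(\kappa\sqrt{\tau_n})$ is asymptotically standard normal. By Theorem 3.3, it is asymptotically independent of $(\bar q_n-q_n)/\tau_n\Rightarrow\chi_1^2$. ∎

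The constant $\kappa$ contains no deconvolved density.

## 4. APPENDIX

The constants $c,C$ do not depend on $n$. We write $\omega_i=\omega_n(X_i^e)$ and $\tau=\tau_n$.

### Proof of Lemma 3.1

The density $f_{X^e,Y}$ is bounded and continuous. By Scheffé's lemma, its sections and those of $f_{X,Y}$ vary continuously in $L^1$. Also $K\in L^1$, because $\Phi_K,\Phi_K'\in L^2$.

The identity $\mathbb E(w_i|X_i,Y_i)=h^{-1}K((x-X_i)/h)$ gives

$$\gamma_n\int\omega\,\nu_{n,y}(d\omega)=\int K(u)f_{X,Y}(x-hu,y)\,du.$$

This proves (i) and the first half of (v).

*Case (OS).* The Fourier transform of $h^\beta W_\eta$ is $g_h(t)=h^\beta\Phi_K(t)/\Phi_\eta(t/h)$, and

$$|g_h|\le C(h+|t|)^\beta|\Phi_K|,\qquad |g_h'|\le C(h+|t|)^\beta|\Phi_K'|+C(h+|t|)^{\beta-1}|\Phi_K|.$$

By the first bound, the functions $h^\beta W_\eta$ are uniformly bounded and uniformly Lipschitz, and they converge uniformly to $W_0$. By the second, $g_h'$ is bounded in $L^\rho$ for some $\rho\in(1,2]$. The Hausdorff–Young and Hölder inequalities then give

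$$\int_{|u|>R}|h^\beta W_\eta|\le CR^{-1+1/\rho}.$$

Hence $h^\beta W_\eta\to W_0$ in $L^1$ too. The substitution $z=x-hu$ now yields the bound on $\mathbb E|\omega_i|$, together with (ii) and (iii).

If an $L$-Lipschitz function $g$ has $I_0$ in its range, then $\mathrm{Leb}(g^{-1}B)\ge\mathrm{Leb}(B)/L$ for Borel sets $B\subset I_0$. Since $W_0$ is not constant and $f_{X^e,Y}(x,q)>0$, this gives (iv).

*Case (N).* As in van Es & Uh (2005), substitute $t=1-h^2v$:

$$\frac1hW_\eta\Big(\frac zh\Big)=\frac{h\,e^{\sigma^2/(2h^2)}}{\pi}\int_0^{h^{-2}}\cos\Big(\frac zh-hzv\Big)\Phi_K(1-h^2v)\,e^{-\sigma^2v+\sigma^2h^2v^2/2}\,dv .$$

The integrand is bounded by $Ch^{2\alpha}v^\alpha e^{-\sigma^2v/2}$. Hence $|\omega_n|\le C$, $|\omega_n'|\le C/h$, and $\omega_n(z)-\cos((x-z)/h)\to0$ locally uniformly. Fejér's lemma on averages of periodic functions gives (ii) and (iii).

A fixed neighbourhood of $x$ contains at least $c/h$ disjoint intervals on each of which $\omega_n$ covers $[-\frac12,\frac12]$. The Lipschitz argument above gives (iv).

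In both cases, symmetrisation and Lévy's maximal inequality, applied after ordering the $Y_i$, bound $\mathbb E\sup|S_n-\mathbb ES_n|^2$ by $C\,\mathbb Ew_1^2/n=O(\tau)$. ∎

### Reduction to a process with independent increments

Choose $\delta_n\to0$ so slowly that $\tau^{1/4}$, $h_y$ and the first supremum in Lemma 3.1(v) are all $o(\delta_n)$. By that lemma and Chebyshev's inequality, with probability $1-o(\sqrt\tau)$,

$$S_n(y)\le-c\delta_n\ \text{ for }y\le q-\delta_n/2,\qquad S_n(y)\ge c\delta_n\ \text{ for }y\ge q+\delta_n/2. \tag{4.1}$$

In particular $\sum w_i>0$ on this event. Put

$$T_n=\delta_n/\tau,\qquad b=h_y/\tau,\qquad \epsilon=a/(v_2\gamma_n)\to0 .$$

Let $(s_j,\omega_j)$ be a Poisson process on $[-T_n,\infty)\times\mathbb R$ with intensity

$$(v_2\epsilon^2)^{-1}dt\,\nu_{n,y(t)}(d\omega),\qquad y(t)=q+\min(\tau t,\delta_n).$$

Define $Z(t)=\epsilon\sum_{s_j\le t}\omega_j$. For any path $z$, write $z^b(t)=\int z(t-bu)K_y(u)\,du$.

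By Lemma 3.1, the jumps of $Z$ are $O(\epsilon)$, and its drift and variance per unit time tend to $1$ uniformly. Let $\xi(t)=t+B(t)$, with $B$ a standard Brownian motion. For any starting times $\varsigma_n\ge-T_n$, the process $\xi_n(t)=Z(\varsigma_n+t)-Z(\varsigma_n)$ satisfies

$$\xi_n\Rightarrow\xi\ \text{ locally uniformly},\qquad \mathbb P\{\xi_n(t)\le t/4-R\text{ for some }t\ge0\}\le C/R\quad(R\ge1). \tag{4.2}$$

These follow from the functional central limit theorem and from Doob's inequality on dyadic intervals.

**Lemma 4.1.** *Let $\varrho_n>0$ with $\varrho_n^2\tau\to0$. The sample can be coupled with independent $Z,U,V$, where $V$ is uniform on $[0,1]$ and $\operatorname{Var}U=O(1/\tau)$, so that the following holds with probability tending to one. We have $U>0$ and*

$$S_n(q+\tau t)=a\tau\{Z(t)-U-\varrho_nV\},\qquad |t|\le T_n .$$

*Both sides are negative for all $t\le-T_n/2$ and positive for all $t\ge T_n/2$.*

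**Proof.** Let $J=[q-\delta_n,q+\delta_n]$ and $\pi_n=\mathbb P(Y\in J)=O(\delta_n)$. Let $\Pi_n$ be the set of pairs $(Y_i,\omega_i)$ with $Y_i\in J$, and let $k$ be their number. For $y\in J$,

$$\frac{m_n}{\gamma_n}S_n(y)=\sum_{Y_i\in J}\omega_i\mathbf 1_{\{Y_i\le y\}}-\Theta,\qquad \Theta=p\sum_{Y_i\in J}\omega_i+\sum_{j\le n-k}\zeta_j. \tag{4.3}$$

Here the $\zeta_j$ are i.i.d. and independent of $\Pi_n$, with the law of $\omega_1(p-\mathbf 1_{\{Y_1<q\}})$ given $Y_1\notin J$. They are bounded, and $\mathbb E|\zeta_j|=O(m_n/n)$.

By Lemma 3.1(iv), used for $y\in[q+\delta_0/2,q+\delta_0]$, the law of $\zeta_j$ dominates $cm_n/n$ times a fixed uniform law. A sum of at least $n/2$ of the $\zeta_j$ therefore contains at least $cm_n$ independent uniform terms, except with probability $e^{-cm_n}$. Conditionally on the other terms, its density $g$ is then unimodal, and Fourier inversion gives

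$$\|g\|_\infty\le Cm_n^{-1/2},\qquad \|g'\|_\infty\le Cm_n^{-1}. \tag{4.4}$$

A shift of size $o(\sqrt{m_n})$ thus changes the law of such a sum by $o(1)$ in total variation.

Let $n_0=\lfloor n(1-\pi_n)-\sqrt n\,\delta_n^{1/4}\rfloor$ and

$$\Theta_0=\sum_{j\le n_0}\zeta_j+p\,\mathbb E\sum_{Y_i\in J}\omega_i .$$

With probability tending to one, $0\le n-k-n_0\le2\sqrt n\,\delta_n^{1/4}+1$. On this event $\Theta-\Theta_0$ is a function of $\Pi_n$ and $(\zeta_j)_{j>n_0}$, which are independent of $\Theta_0$. This difference is $o_P(\sqrt{m_n})$, because the sum over $J$ has variance $O(m_n\delta_n)$ and the extra $\zeta_j$ have total absolute mean $o(\sqrt{m_n})$.

Since $\epsilon\sqrt{m_n}=(v_2\tau)^{-1/2}$, we also have $\varrho_n/\epsilon=o(\sqrt{m_n})$. Hence $(\Pi_n,\Theta)$ is within $o(1)$ of $(\Pi_n,\Theta_0+\varrho_nV/\epsilon)$ in total variation. Moreover, $\Pi_n$ is within $\pi_n$ of a Poisson process, since this bounds the distance between the binomial law of $k$ and the Poisson law (Barbour & Hall, 1984).

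Take $U=\epsilon\Theta_0$ and rescale. The claims about signs follow from (4.1), from $\varrho_n=o(T_n)$, and, for $t>T_n$, from (4.2). ∎

Since $b=o(T_n)$, the roots of $F_n-p$ now correspond, with probability tending to one, to the crossings of the level $U+\varrho_nV$ by $Z^b$.

### Crossings and local time

**Lemma 4.2.** *Let $b\to0$ and $\lambda=\max(b,\epsilon^2)$. Fix $R>0$ and starting times $\varsigma_n\ge-T_n$. Let $N_n(u)$ be the number of roots of $\xi_n^b-u$ in $[\lambda,R]$, and let $L_R$ be the occupation density of $\xi$ on $[0,R]$. If $V$ is independent and uniform on $[0,1]$, then*

$$(\xi_n,V,N_n(V)/\Lambda_n)\Rightarrow(\xi,V,L_R(V)).$$

**Proof.** The case $b=0$ follows from the case $b>0$. Indeed, if $b$ is small enough, distinct jumps are smoothed on disjoint intervals with probability tending to one, and smoothing leaves the count unchanged.

So let $b>0$, and move the time origin to $\varsigma_n$. The derivative of $\xi_n^b$ is

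$$D_t=\frac\epsilon b\,\Sigma_t,\qquad \Sigma_t=\sum_j\omega_jK_y\Big(\frac{t-s_j}b\Big).$$

*Step 1: the mean speed.* Put $r=m_nh_y=b/(v_2\epsilon^2)$, so that $\mathbb E|D_t|=(\gamma_n/a)\,\mathbb E|\Sigma_t|/r$. By Lemma 3.1(ii), $\Sigma_t$ has characteristic function $e^{r\psi_n(\theta)}$, where, uniformly in $t$,

$$\psi_n(\theta)\to\iint(e^{i\theta\omega K_y(u)}-1)\,\nu(d\omega)\,du .$$

By passing to subsequences, it suffices to treat three cases.

- If $r\to r_0\in(0,\infty)$, then $\Sigma_t$ converges in law with bounded second moments. So $\mathbb E|\Sigma_t|/r\to H(r_0)$.
- If $r\to\infty$, then $\Sigma_t/\sqrt r$ has mean $O(\sqrt b)$ and is asymptotically normal with variance $v_2\|K_y\|_2^2$. So $\mathbb E|\Sigma_t|/r\sim\|K_y\|_2\{2v_2/(\pi r)\}^{1/2}$.
- If $r\to0$, the triangle inequality gives $\limsup\mathbb E|\Sigma_t|/r\le v_1$. The matching lower bound follows from Fatou's lemma and the identity $\mathbb E|\Sigma_t|=\frac2\pi\int_0^\infty(1-\operatorname{Re}e^{r\psi_n(\theta)})\theta^{-2}d\theta$.

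The same arguments apply to the sum defining $H$, which is centred by Lemma 3.1(i) and (ii). They prove the two equivalents in Theorem 3.2, and also that

$$\Lambda_n\asymp\lambda^{-1/2},\qquad \sup_{t\in[\lambda,R]}\big|\mathbb E|D_t|/\Lambda_n-1\big|\to0 .$$

*Step 2: the total variation.* Let $I_j=[j\lambda,(j+1)\lambda]$, and let $Q_j$ be the integral of $|D_t|+b|D_t'|$ over $I_j$, for $j\ge1$. It depends only on the points in $I_{j-1}\cup I_j\cup I_{j+1}$. We have

$$\mathbb EQ_j^2\le C\lambda. \tag{4.5}$$

For $b\ge\epsilon^2$, this follows from $\mathbb E(D_t^2+b^2D_t'^2)\le C/b$. For $b<\epsilon^2$, it follows from $Q_j\le C\epsilon\sum|\omega_l|$, where the sum is over the three blocks and has bounded mean and variance.

By finite range dependence, $\Lambda_n^{-1}\int_\lambda^t|D_s|\,ds$ has variance $O(\lambda)$. Together with Step 1, this shows that it converges in probability to $t$.

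For a $C^1$ path $z$ and a Borel function $\phi\ge0$, the area formula states that

$$\int\sum_{t:z(t)=u}\phi(t)\,du=\int\phi(t)|z'(t)|\,dt.$$

Let $\rho_\iota$ be the triangular density on $[-\iota,\iota]$. For fixed $\iota$, we obtain, jointly with $(\xi_n,V)$,

$$\frac{(N_n*\rho_\iota)(V)}{\Lambda_n}=\frac1{\Lambda_n}\int_\lambda^R\rho_\iota(V-\xi_n^b(t))|D_t|\,dt\Rightarrow(L_R*\rho_\iota)(V). \tag{4.6}$$

It remains to remove $\rho_\iota$.

*Step 3: slow crossings are negligible.* Fix $\vartheta\in(0,1)$ and put $d_n=\vartheta\sqrt\lambda/b$. Define

$$\chi(z)=\max(-1,\min(1,z/d_n)),\qquad \tilde N_n(u)=\sum_{t\in[\lambda,R]:\ \xi_n^b(t)=u}|\chi(D_t)| .$$

By the area formula, $\|N_n-\tilde N_n\|_1\le\int_\lambda^R\min(|D_t|,d_n)\,dt$.

If $b\ge\epsilon^2$, this is at most $R\vartheta\lambda^{-1/2}$. If $b<\epsilon^2$, subadditivity bounds it by $C\epsilon\sum_{0\le s_j\le R+1}\min(|\omega_j|,\vartheta)$. Lemma 3.1(ii) therefore gives

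$$\lim_{\vartheta\to0}\limsup_n\ \mathbb E\|N_n-\tilde N_n\|_1/\Lambda_n=0. \tag{4.7}$$

*Step 4: continuity in the level.* The Fourier transform of $\tilde N_n$ at $\theta$ is $\sum_jA_j$, where

$$A_j=\int_{I_j\cap[\lambda,R]}e^{i\theta\xi_n^b(t)}D_t\,\chi(D_t)\,dt .$$

Clearly $|A_j|\le Q_j$. An integration by parts also gives $|A_j|\le|\theta|^{-1}\{2+Q_j/(\vartheta\sqrt\lambda)\}$. By (4.5),

$$\mathbb E|A_j|^2\le C_\vartheta\min(\lambda,\theta^{-2}).$$

For $l\ge j+4$, we can write $A_l\bar A_j=e^{i\theta\Delta}\Xi$. Here $\Delta$ is the increment of $\xi_n$ over $I_{j+2}\cup\dots\cup I_{l-2}$, and $\Xi$ is independent of $\Delta$. Lemma 3.1(iv) gives

$$\int(1-\cos\theta\epsilon\omega)\,\nu_{n,y}(d\omega)\ge c\min(\theta^2\epsilon^2,1).$$

Since $\lambda\ge\epsilon^2$, it follows that

$$|\mathbb Ee^{i\theta\Delta}|\le\exp\{-c(l-j-3)\min(\lambda\theta^2,1)\}.$$

Summing over $j$ and $l$, with the Cauchy–Schwarz inequality for $|l-j|\le3$, we get

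$$\mathbb E\Big|\sum_jA_j\Big|^2\le C_\vartheta\,\frac R\lambda\,\frac{\min(\lambda,\theta^{-2})}{\min(\lambda\theta^2,1)}=\frac{C_\vartheta R}{\lambda\theta^2}.$$

By Plancherel's theorem, $\mathbb E\|\tilde N_n-\tilde N_n*\rho_\iota\|_2^2\le C_\vartheta R\,\iota\,\Lambda_n^2$. Hence

$$\mathbb E|N_n(V)-(N_n*\rho_\iota)(V)|\le2\,\mathbb E\|N_n-\tilde N_n\|_1+(C_\vartheta R\,\iota)^{1/2}\Lambda_n .$$

Let $n\to\infty$, then $\iota\to0$, then $\vartheta\to0$. The lemma follows from (4.6), (4.7) and the continuity of $L_R$. ∎

### Proof of Theorems 3.2 and 3.3

*Convergence.* Use Lemma 4.1 with $\varrho_n=1$, and let $\varsigma=\inf\{t:Z(t)>U\}$. Condition on $U>0$ and on the path up to $\varsigma$. By the strong Markov property, the subsequent increments form a process $\xi_n$ as in (4.2).

The overshoot $Z(\varsigma)-U$ is $O(\epsilon)$. The relative level $U+V-Z(\varsigma)$ is therefore within $O(\epsilon)$, in total variation, of an independent uniform variable on $[0,1]$. We denote it again by $V$.

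Since $K_y\ge0$ and $\sup_{[0,2\lambda]}\xi_n\to0$ in probability, there is no root before $\varsigma+\lambda$, with probability tending to one. By (4.2), the probability of a root after $\varsigma+R$ is $O(1/R)$. So Lemma 4.2 applies to the total count.

Consider the four selection rules as functionals of the path and the level $u$. For a continuous path tending to $+\infty$, they are continuous under local uniform convergence, for almost every $u$ above the starting point, provided the approximating paths stay above $u$ after a fixed time. Indeed, only countably many $u$ are local extreme values or have a level set of positive measure. Also, the minimiser of $\int_0^t(\xi-u)$ is unique wherever the concave function $u\mapsto\min_t\int_0^t(\xi-u)$ is differentiable.

Thus all our statistics converge jointly to the corresponding functionals of $(\xi,V)$. By the strong Markov property at the hitting time of $V$, we may take the level to be $0$ and the first root to be $0$.

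The convergence holds along every sequence of starting times, hence uniformly in the conditioning. As $q_n=q+\tau\varsigma+O_P(\tau)$, this gives the asserted asymptotic independence.

*The limit laws.* Write $\xi(t)=t\{1+\tilde B(1/t)\}$, where $\tilde B$ is a Brownian motion. The last zero $G$ of $\xi$ is the reciprocal of the hitting time of $-1$ by $\tilde B$, so $G\sim\chi_1^2$. The strong Markov property of $\tilde B$ gives $\xi(t)=\sqrt G\,\mathbb B(t/G)$ on $[0,G]$, with $\mathbb B$ an independent bridge.

By two classical results of Lévy, $\mathbb P(\ell>u)=e^{-u^2/2}$, and the time that $\mathbb B$ spends below zero is uniform (see Revuz & Yor, 1999). Hence

$$\mathbb P(\sqrt G\,\ell>u)=\mathbb Ee^{-u^2/(2G)}=e^{-u}.$$

Let $t_*$ minimise $\int_0^t\xi$. The symmetry $\mathbb B(t)\mapsto-\mathbb B(1-t)$ shows that $t_*$ and $G-t_*$ have the same law.

To see that they are independent, approximate $\xi$ by a compound Poisson process $z$ with Lévy density

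$$(4\epsilon^3)^{-1}(1+2\epsilon\operatorname{sgn}w)\,e^{-|w|/\epsilon}.$$

This process has unit drift and variance and converges to $\xi$ as $\epsilon\to0$. Use an independent uniform level $V$. The minimiser of $\int_0^t(z-V)$ is the time $t$ of an upward jump, with undershoot $o_-=V-z(t-)$ and overshoot $o_+=z(t)-V$. It is characterised by

$$\int_s^t(z-V)<0\ \ (0\le s<t),\qquad \int_t^s(z-V)>0\ \ (s>t).$$

The first condition, the distance to the first root and the constraint $V\in[0,1]$ involve only the past and $o_-$. The second condition and the distance to the last root involve only $o_+$ and the future increments.

In Mecke's formula for the sum over jumps, the jump size and the level are integrated against a constant times $e^{-o_-/\epsilon}e^{-o_+/\epsilon}\,do_-\,do_+$. The joint law of the two distances therefore factorises, and independence passes to the limit.

Thus $t_*$ and $G-t_*$ are i.i.d. with sum $\chi^2_1$. Each has Laplace transform $(1+2u)^{-1/4}$, and $t_*/G$ is Beta$(1/4,1/4)$. ∎

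### Proof of Theorem 3.4

Suppose $b\to\infty$, and use Lemma 4.1 with $\varrho_n=b^{-1/4}\tau^{-1/2}$. All roots lie in $|t|\le3T_n/4$, with probability tending to one. On that range, $\mathbb EZ^b$ has derivative at least $1/2$, and Doob's inequality gives

$$\sup|Z^b-\mathbb EZ^b|=O_P(\sqrt{T_n})=o_P(\tau^{-1/2}).$$

The level is $\mathbb EU+O_P(\tau^{-1/2})$. So, outside an event of arbitrarily small probability, all roots lie in a deterministic interval of length $C\tau^{-1/2}$.

The derivative $D_t$ of $Z^b$ has positive mean and variance $O(1/b)$, so its negative part has mean $O(b^{-1/2})$. The level is independent of $Z$ and has density at most $1/\varrho_n$. By the area formula, the expected number of roots with $D_t<0$ in that interval is at most

$$C\tau^{-1/2}b^{-1/2}/\varrho_n=Cb^{-1/4}\to0.$$

By Sard's theorem, almost surely no root has $D_t=0$. If every root has $D_t>0$, there is exactly one.

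Conversely, suppose $b\to b_0<\infty$ along a subsequence. Take $\varrho_n=1$ and restart at $\varsigma$ as above. Choose a continuous path starting at $0$ that equals $2$, $-1$ and $2$ on three successive intervals of length $2b_0+1$. By (4.2) and the support theorem for Brownian motion, $\xi_n$ stays within $1/2$ of this path with probability bounded away from zero. On that event, $\xi_n^b$ crosses the relative level at least twice. ∎

### Proof of Theorem 3.5

Choose $\delta_n$ so that also $y_n-q=o(\delta_n)$. We work with the original sample, since the coupling error in Lemma 4.1 need not be $o(\sqrt\tau)$. Put

$$z_n(s)=\frac{S_n(y_n+\tau s)-S_n(y_n)}{a\tau}\quad(y_n+\tau s\in J),\qquad \Xi_n=\frac{S_n(y_n)}{a\sqrt\tau}.$$

The path $z_n$ is a function of $\Pi_n$.

Let $\hat s_n(u)$ be the chosen selection rule applied to $z_n$ at level $u$, with the appropriate endpoint when there is no crossing. It is nondecreasing in $u$ and lies between the first and last selections. Set $\Delta_n=\sup\{u:\hat s_n(u)\le0\}$, so that

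$$\inf_{s\ge0}z_n(s)\le\Delta_n\le\sup_{s\le0}z_n(s).$$

On the event (4.1), we have $\hat q=y_n+\tau\hat s_n(-\Xi_n/\sqrt\tau)$. On this event, therefore,

$$\{\Xi_n>-\sqrt\tau\Delta_n\}\subset\{\hat q\le y_n\}\subset\{\Xi_n\ge-\sqrt\tau\Delta_n\}. \tag{4.8}$$

*The mean of $\Delta_n$.* Symmetrisation and the inequalities of Lévy and Rosenthal give

$$\mathbb E\sup_{|s|\le L}|z_n(s)-\mathbb Ez_n(s)|^4\le CL^2,\qquad L\ge1.$$

The slope of $\mathbb Ez_n$ is at least $1/2$. Summing over dyadic intervals yields $\mathbb P(|\Delta_n|>u)\le C/u^2$ for $u\ge1$, so $\Delta_n$ is uniformly integrable.

By the Poisson approximation of $\Pi_n$, the path $z_n$ converges to a two-sided Brownian motion $\xi$ with unit drift, with tail control as in (4.2) on both sides. As before, $\hat s_n(u)\Rightarrow\hat s(u)$ for almost every $u$, where $\hat s$ is the same rule applied to $\xi$. The function $\hat s$ is strictly increasing, so $\mathbb P(\hat s(u)=0)=0$ for almost every $u$. Hence $\Delta_n\Rightarrow\Delta=\sup\{u:\hat s(u)\le0\}$.

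For the first root, $\Delta=\sup_{s\le0}\xi(s)$, which is exponential with mean $1/2$. For the last root, $\Delta$ has the opposite law. For the direct and rearranged rules, the law-preserving map $\xi(s)\mapsto-\xi(-s)$ changes $\Delta$ into $-\Delta$. In every case $\mathbb E\Delta_n\to e$.

*A conditional local limit theorem.* The event $k>n/2$ has probability $O(1/n)$. Off this event, (4.3) and (4.4) show that the law of $\Xi_n$ given $\Pi_n$ is $g_n(u)\,du$ plus a measure of mass at most $e^{-cm_n}$. Here $g_n$ is bounded and Lipschitz, with constants independent of $n$ and $\Pi_n$.

By (4.3), the conditional mean of $\Xi_n$ has variance $O(\delta_n)$, so it equals $\kappa t_n+o_P(1)$. The conditional variance tends to $\kappa^2$ in probability. The summands are $O(m_n^{-1/2})$, so Lindeberg's theorem applies conditionally. With the equicontinuity of $g_n$, it gives

$$g_n(u)-\kappa^{-1}\mathcal N'(u/\kappa-t_n)\to0$$

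locally uniformly, in probability.

Since $m_n\tau\to\infty$, the quantities $1/n$, $e^{-cm_n}$ and $m_n^{-1/2}$ are all $o(\sqrt\tau)$. By (4.8) and uniform integrability,

$$\mathbb P(\hat q\le y_n)-\mathbb P(\Xi_n>0)=\mathbb E\int_{-\sqrt\tau\Delta_n}^0g_n+o(\sqrt\tau)=\frac{e\sqrt\tau}{\kappa}\mathcal N'(t_n)+o(\sqrt\tau).$$

The Berry–Esseen theorem gives $\mathbb P(\Xi_n>0)=\mathcal N(t_n)+O(m_n^{-1/2})$, and the expansion follows.

Finally, take $y_n=q_n^\circ+u\tau$ with $u$ fixed. By Lemma 3.1, $t_n=(u/\kappa+o(1))\sqrt\tau$, so

$$\mathbb P(\hat q\le q_n^\circ+u\tau)=\frac12+\frac{(u+e)\sqrt\tau}{\kappa\sqrt{2\pi}}+o(\sqrt\tau).$$

Taking $u$ on either side of $-e$ locates every median. ∎
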